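# Intervention Generalization with Hidden Variables: How Many Interventions Must Be Combined?

Claude

*Autonomous unpublished manuscript*

## Abstract

An interventional factor model predicts a system's behavior under untested combinations of interventions from a factorization of its density. The existing identification theorems require this factorization to hold for the measured variables. A single binary hidden variable can destroy it, and those theorems then identify no new regime. We extend the theory to factor graphs with discrete hidden variables. Suppose that the hidden variables linked to each measurement have at most $K$ joint states. In a decomposable structure, experiments that combine the interventions of at most $2K^2-1$ factors identify every regime in every model, and $4K-3$ factors can be necessary. The case $K=1$ is the identification theorem of Bravo-Hermsdorff et al. For almost every model, no restriction on the graph or its hidden part is needed. In a finite model with $l$ factors and $P$ parameters, at most $L=P\log_2(2l)$ experiments, each combining at most $\log_2L$ interventions, identify all regimes. As general bounds, the first is optimal up to a factor $O(\log l)$ and the second is optimal in its leading term.

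## 1 Introduction

A laboratory that can perturb $d$ genes can test only a small fraction of the $2^d$ combinations. Predicting the rest requires assumptions about how perturbations interact.

Bravo-Hermsdorff, Watson, Yu, Zeitler and Silva [1] express such assumptions as an *interventional factor model* (IFM). The density of the measurements $X$ is a product of unknown positive factors, each responding to a known set of interventions. Their main theorem concerns decomposable structures. It shows that varying the interventions of one factor at a time identifies every regime [1, Thm. 3.1]. They also give a linear system that describes when a target density is a product of powers of the training densities [1, Thm. 3.2].

Both results need the factorization to hold for $X$ itself. Suppose that several factors share an unmeasured variable, such as the activation state of a protein. Summing it out merges these factors into one, which responds to all of their interventions. The conditions of [1] then ask for a training regime that matches the target on all those interventions. If the hidden variables connect the whole system, the target must itself have been tested.

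We show that much of the ability to generalize survives. Our contributions are the following. (1) We extend the main theorem of [1] to hidden variables. The number of factors that must be varied together is bounded in terms of the number of hidden states alone, and we prove a converse. (2) For non-decomposable structures with factors of bounded scope, we bound the number of simultaneous interventions independently of the size of the system. (3) For every finite factor graph, with any arrangement of hidden variables, we show that a near-linear number of experiments of logarithmic size identifies almost every model. (4) We give lower bounds that nearly match these last guarantees.

## 2 Problem Statement

**Data assumptions.** A *regime* is a vector $\sigma\in\Sigma=\prod_{i=1}^d\{0,\dots,\aleph_i-1\}$, where level $0$ is the baseline. The observed vector $X=(X_1,\dots,X_m)$ takes values in a product of $\sigma$-finite measure spaces. The hidden variables $U_1,\dots,U_h$ have finitely many states.

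A *structure* consists of these state spaces and of sets $S_k\subseteq[m]$, $H_k\subseteq[h]$ and $F_k\subseteq[d]$ for $k=1,\dots,l$. We call $F_k$ a *scope*, and assume that the scopes cover $[d]$. A *model* is a choice of positive measurable factors $f_k$ for which

$$
p(x;\sigma)\ \propto\ N(x;\sigma):=\sum_u\prod_{k=1}^l f_k(x_{S_k},u_{H_k};\sigma_{F_k}) \tag{1}
$$

can be normalized in every regime. Interventions may act on the hidden variables. Taking $h=0$ gives the IFM of [1].

**Background and notation.** The *active set* of $\sigma$ is $A(\sigma)=\{i:\sigma_i\ne0\}$. The *weight* of $\sigma$ is $|A(\sigma)|$. Its *order* is the least number of scopes that cover $A(\sigma)$. Thus the main theorem of [1] asks for the regimes of order at most one.

A *sub-regime* of $\sigma$ is obtained by resetting some entries to $0$, and it is *proper* if it differs from $\sigma$. A *design* is a set of training regimes. It is *hierarchical* if it contains all sub-regimes of its members.

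For an observed variable $X_j$, collect the hidden variables that can be reached from $X_j$ in the factor graph by passing only through factors and hidden variables. Call their index set $H(j)$. The *hidden width* $K$ is the largest number of joint states of $U_{H(j)}$ over all $j$. It equals $1$ when nothing is hidden. It can stay bounded as $h$ grows.

The *$\sigma$-graph* joins two interventions when they share a scope [1]. We call a structure *decomposable* if this graph is chordal and each of its cliques lies in a scope. We call a structure *saturated* if $X$ is finite with at least two states, there is one hidden variable with $K$ states, and every factor contains that variable and all of $X$. The scopes of a saturated structure are arbitrary.

**Problem statement.** A design $\Gamma$ *identifies* $\sigma^\star$ *at a model* if every model with the same structure and the same distributions on $\Gamma$ has the same distribution at $\sigma^\star$. All expected outcomes that are functions of $X$ are then identified too. We seek designs that identify every regime using few experiments of small order or weight.

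**Scope and limitations.** Our results concern population distributions under a known structure. We give no finite-sample guarantee or efficient estimator. We do not try to recover the factors or the law of $U$, which need not be identifiable.

## 3 Factor Models with Hidden Variables: Identification

**Identification: preliminaries.** Let $X$, $U$ and the interventions be binary, with factors $f_k(x,u;\sigma_k)$. Write $t$ for the weight of $\sigma$. The odds of $X=1$ can equal either of the following functions.

| odds | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| $1+3\cdot3^t$ | 4 | 10 | 28 | 82 |
| $3\cdot2^t+4^t$ | 4 | 10 | 28 | 88 |

Without $U$, the odds at $t=2$ would be $10\cdot10/4=25$, so the usual product-ratio formula fails. Even all single and double interventions together do not determine the triple one.

Constraints do appear at higher weight. Take four interventions, and suppose for illustration that the factors at $x=0$ are known to be constant. Arrange the odds in a matrix with rows $(\sigma_1,\sigma_2)\in\{00,10,11\}$ and columns $(\sigma_3,\sigma_4)\in\{00,10,11\}$. This matrix has rank at most two. In the first model, setting its determinant to zero gives the correct value $244$ for the last entry. The theorems below show that such constraints exist in general. All proofs are in the appendices.

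### 3.1 Combinatorial Formulation: Every Model

Define

$$
b_0(R)=1,\qquad b_r(R)=\sum_{s=1}^R b_{r-1}(s!)\quad(r\ge1).
$$

In particular, $b_1(R)=R$.

**Theorem 3.1.** *There are integers $w(K)$, satisfying*

$$
4K-3\ \le\ w(K)\ \le\ 2K^2-1,
$$

*such that the following hold for every structure of hidden width $K$.*

*i) If the structure is decomposable, or if $K=1$, the regimes of order at most $w(K)$ identify every regime at every model.*

*ii) If all scopes have size at most $r$, the regimes of weight less than $b_r(2K^2)$ identify every regime at every model.*

*iii) If the structure is saturated, any hierarchical design that identifies every regime at every model contains all regimes of order at most $w(K)$.*

Since $w(1)=1$, part (i) contains the identification statement of [1, Thm. 3.1]. The new content is the case $K\ge2$. For saturated decomposable structures, parts (i) and (iii) give a necessary and sufficient condition on hierarchical designs. Its threshold does not depend on the graph, the sizes of the scopes, or the number of intervention levels.

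Part (ii) applies, for example, when all pairs of interventions interact. Its bound grows very quickly with $r$ and $K$, but does not depend on $d$, $m$ or $l$.

Guarantees at every model need some restriction on the hidden part.

**Proposition 3.2.** *For each $d\ge3$, there is a structure with only binary variables, the $d$ scopes $\{1\},\dots,\{d\}$, and $16d$ table entries, for which the only design that identifies every regime at every model is $\Sigma$ itself.*

The next subsection shows that the models responsible for this are exceptional.

### 3.2 Algebraic Formulation: Almost Every Model

Now let $X$ be finite. A model is a vector $\theta\in(0,\infty)^P$ listing the entries of all factor tables. "Almost every" refers to Lebesgue measure on this set.

Each $p(x;\sigma)$ is a rational function of $\theta$. For a design $\Gamma$, let

$$
E(\Gamma):=\mathbb R\big(p(x;\sigma):\ \sigma\in\Gamma,\ \text{all }x\big)\ \subseteq\ \mathbb R(\theta)
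$$

be the field generated by the training probabilities. We say that $\Gamma$ *generates* $\sigma^\star$ if $p(x;\sigma^\star)\in E(\Gamma)$ for all $x$. The target is then given by a formula in the training probabilities that may use sums as well as products and ratios.

Generation implies identification at almost every model (Lemma B.1). Only the true model has to avoid a null set, and the competing models are unrestricted.

For $I\subseteq[d]$, let

$$
\Delta_I:=\{C\subseteq I:\ C\subseteq F_k\text{ for some }k\}.
$$

These are the interactions within $I$ that the structure allows, including the empty one.

**Theorem 3.3.** *Consider any finite structure with $l$ factors, $P$ table entries and hidden width $K$. Put $L=P\log_2(2l)$.*

*i) Some hierarchical design with at most $L$ regimes generates every regime. All of its regimes have weight at most $\log_2L$.*

*ii) A regime $\sigma^\star$ is generated by its proper sub-regimes whenever some $I\subseteq A(\sigma^\star)$, of size $n$, satisfies*

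$$
K\,|\Delta_I|<\frac{2^n}{2(n+1)}. \tag{2}
$$

*iii) For $0<\eta<1$, a design of $\lceil2L\rceil\lceil\log_2(L/\eta)\rceil$ independent uniformly random regimes generates every regime with probability at least $1-\eta$.*

Parts (i) and (iii) do not involve $K$. They apply to hidden chains, hidden grids, and discrete dynamic processes of which only the last time step is measured. For the structure in Proposition 3.2, a guarantee at every model takes $2^d$ experiments. A guarantee at almost every model takes $O(d\log d)$ experiments, each of weight at most $(1+o(1))\log_2d$.

Part (ii) gives bounds that do not depend on the size of the system. By induction on weight, the regimes to which it does not apply generate all the others. Two consequences follow.

- If scopes have size at most $r$, then $|\Delta_I|\le(n+1)^r$. Hence **weight** at most $\log_2K+O_r(\log\log K)$ suffices.
- If $I$ is independent in the $\sigma$-graph, then $|\Delta_I|=n+1$. In a decomposable structure, the active set of a regime of order $n$ contains an independent set of size $n$ (Appendix A). Hence **order** at most $\log_2K+O(\log\log K)$ suffices, whatever the sizes of the scopes.

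These guarantees cannot be improved much in general.

**Theorem 3.4.** *Consider a saturated structure.*

*i) Let $\sigma^\star$ have active set $A$ of size $n\ge1$. If $K|\Delta_A|\ge n2^n$, then at almost every model the proper sub-regimes of $\sigma^\star$ fail to identify it.*

*ii) Let $X$ and all interventions be binary. At almost every model, a design with fewer than $(1-1/e)\min\{K|\Delta_{[d]}|,\,2^d\}$ regimes fails to identify some regime.*

For any collection of scopes, Theorems 3.3(ii) and 3.4(i) locate the number of hidden states at which a regime stops being determined by its sub-regimes. In a saturated structure it is $2^n/|\Delta_A|$, up to a factor $O(n)$ in either direction.

For the sharpness of Theorem 3.3(i), take a saturated structure with binary $X$, binary interventions and singleton scopes. Then $l=d$ and $P=4Kd$.

- If $2^d\ge K(d+1)$, more than $P/8$ regimes are necessary. So $L$ is within a factor $O(\log l)$ of the optimum.
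- If $d=\lfloor\log_2K\rfloor$, the regime $(1,\dots,1)$ is not identified even by all the other regimes together. Its weight is $(1-o(1))\log_2L$.

The second example shows that the leading terms $\log_2L$ and $\log_2K$ are best possible as general bounds. Particular structures may allow smaller weights.

## 4 Related Work

The closest work is [1]. Mahajan et al. [2] characterize extrapolation in additive energy models through the affine hull of the training combinations. Von Kügelgen et al. [3] and Yi et al. [4] prove extrapolation results with latent variables, the latter including interaction terms. Those results assume that the observation mechanism loses no information about the latent distribution. Summing out $U$ does lose such information, and the observed log-densities in (1) no longer have the additive form of the latent ones. Agarwal et al. [5] predict combinations from low-rank and sparsity assumptions on mean outcomes.

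Several of our tools have antecedents in other problems. The case $r=1$ of Lemma A.2 is the rank-growth argument known from mixtures of product distributions [6, 7]. We extend it to overlapping scopes by an induction on minors. Comparing densities one coordinate at a time is classical [8].

In identity testing, Agrawal, Saha and Saxena [9] show that, after a suitable shift, coefficients of logarithmic support span all coefficients of certain polynomials. Agrawal et al. [10] derive such bounds from downward-closed bases, which also appear in algebraic design theory [11]. Theorem 3.3(i) follows this pattern with fields in place of linear spans. The length of a chain is controlled by Bézout's inequality, and downward closure comes from relabeling intervention levels.

Hamaguchi and Tanigawa [12] prove sharp bounds for completing generic tensors of fixed order and rank from random entries. Theorem 3.3(iii) is less precise in its logarithmic factors, but it allows arbitrary hidden structure and an unknown normalizing constant in each regime. The degeneration in Lemma C.1 is in the spirit of tropical bounds on secant dimensions [13].

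## 5 Conclusion

Factorization assumptions support intervention generalization even when they hold only after hidden variables are added. In saturated decomposable structures, the order needed at every model is polynomial in the number of hidden states, while logarithmic order suffices at almost every model. For arbitrary finite structures, experiments of logarithmic weight suffice almost everywhere.

Three questions remain open: *i)* the growth of $w(K)$, which we place only between linear and quadratic; *ii)* a practical replacement for $b_r$ in non-decomposable structures; and *iii)* stable and efficient estimation from these designs.

## Appendix A: Proofs for Every Model

**Background.** In a decomposable structure, every $A\subseteq[d]$ contains an independent set $I$ such that $|I|$ scopes cover $A$. Indeed, every nonempty induced subgraph of a chordal graph has a vertex whose neighbors form a clique [14]. Select such a vertex, delete it together with its neighbors, and repeat. The selected vertices are independent, and each deleted clique lies in a scope.

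**Definitions and notation.** We identify the sub-regimes of a regime with active set $A$ with the points $\tau\in\{0,1\}^A$. The regime itself is $\mathbf 1$. For $I\subseteq[d]$, let $V_I$ be the space of functions on $\{0,1\}^I$ of the form $\sum_k\phi_k(\tau_{F_k\cap I})$. The monomials $\prod_{i\in C}\tau_i$ with $C\in\Delta_I$ form a basis of $V_I$.

Let $\mathcal M_r$ be the set of functions on a Boolean cube that are finite products of nowhere-zero real functions, each depending on at most $r$ coordinates. Thus $\mathcal M_0$ consists of the nonzero constants.

**Lemma A.1 (Local odds).** *If $x$ and $x'$ differ only in coordinate $j$, then*

$$
\rho(\sigma):=\frac{N(x;\sigma)}{N(x';\sigma)}=\frac{\sum_u g_{x,u}(\sigma)}{\sum_u g_{x',u}(\sigma)}. \tag{3}
$$

*Here $u$ ranges over the at most $K$ joint states of $U_{H(j)}$. The function $g_{y,u}$ is the product, evaluated at $(y,u)$, of the factors that contain $X_j$ or a variable of $U_{H(j)}$.*

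*Proof.* By the definition of $H(j)$, these factors contain no other hidden variable. So the sum in (1) is the product of $\sum_u g_{x,u}$ and a sum over the other hidden variables. The latter does not involve $x_j$, and it cancels. $\square$

**Lemma A.2 (No isolated nonzero value).** *Let $G:\{0,1\}^n\to\mathbb R$ be a sum of at most $R$ members of $\mathcal M_r$. If $G$ is nonzero at $\mathbf 1$ and zero elsewhere, then $n<b_r(R)$.*

*Proof.* We use induction on $r$. For $r=0$, $G$ is constant, so $n=0$.

Let $r\ge1$ and suppose that $n\ge b_r(R)$. Since $b_r$ is nondecreasing, we may assume that $G=\sum_{j=1}^Rg_j$ has exactly $R$ terms. Write $g=(g_1,\dots,g_R)$. Choose disjoint sets of coordinates $T_1,\dots,T_R$ with $|T_s|=b_{r-1}(s!)$, and put $B_s=T_1\cup\dots\cup T_{s-1}$.

We claim that, for $1\le s\le R+1$, the vectors $g(\tau)$ with $\tau$ equal to $1$ outside $B_s$ span a space of dimension at least $s$. For $s=R+1$ this is a contradiction.

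The claim holds for $s=1$ because $g(\mathbf 1)\neq0$. Assume it for some $s\le R$. Choose points $\tau^1,\dots,\tau^s$, equal to $1$ outside $B_s$, and a set $J$ of $s$ indices, such that the matrix $(g_j(\tau^a))_{a\le s,\,j\in J}$ is nonsingular. For $z\in\{0,1\}^{T_s}$, let $\tau[z]$ be $\tau$ with its coordinates in $T_s$ replaced by $z$. Define

$$
M(z)=\det\left(\frac{g_j(\tau^a[z])}{g_j(\mathbf 1[z])}\right)_{a\le s,\ j\in J}.
$$

In each entry, the factors of $g_j$ that do not involve $B_s$ cancel. Every other factor involves at most $r-1$ coordinates of $T_s$. So each entry, as a function of $z$, lies in $\mathcal M_{r-1}$, and $M$ is a sum of $s!$ members of $\mathcal M_{r-1}$. Also $M(\mathbf 1)\ne0$. By the induction hypothesis on $r$ and the size of $T_s$, there is a $z\ne\mathbf 1$ with $M(z)\ne0$.

The $s$ vectors $g(\tau^a[z])$ are therefore independent. Each has coordinate sum zero, since $\tau^a[z]\ne\mathbf 1$. The vector $g(\mathbf 1)$ has nonzero coordinate sum, so it lies outside their span. All these points equal $1$ outside $B_{s+1}$, which proves the claim for $s+1$. $\square$

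We now define $w(K)$. A *$K$-sum* on $\{0,1\}^n$ is a function

$$
\tau\mapsto\sum_{u=1}^K\prod_{i=1}^na_{u,i}(\tau_i),\qquad a_{u,i}>0.
$$

Splitting a term in half shows that a nonempty sum with fewer terms is also a $K$-sum. A *$K$-ratio* is a quotient of two $K$-sums. Let $w(K)$ be the largest $n$ for which two $K$-ratios on $\{0,1\}^n$ differ at $\mathbf 1$ and nowhere else. Fixing coordinates at $1$ gives such a pair for every $1\le n\le w(K)$.

**Lemma A.3.** *The number $w(K)$ is well defined, and $4K-3\le w(K)\le2K^2-1$.*

*Proof.* Cross-multiplying two such ratios and subtracting gives a sum of $2K^2$ members of $\mathcal M_1$ that is nonzero only at $\mathbf 1$. Lemma A.2 gives $n<2K^2$.

For the lower bound, put $n=4K-3$ and define $\Phi:(0,\infty)^{4K}\to\mathbb R^{n+1}$ by

$$
\Phi(\alpha,\lambda,\beta,\mu)=\left(\frac{\sum_{u=0}^{K-1}\alpha_u\lambda_u^t}{\sum_{u=0}^{K-1}\beta_u\mu_u^t}\right)_{t=0,\dots,n}.
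$$

Consider the point where $\lambda_u=\mu_u=2^u$, and where $\alpha$ and $\beta$ are the coefficients of $a(y)=(1+y)^{K-1}$ and $c(y)=(2+y)^{K-1}$. With $y=2^t$, the image of the differential consists of the vectors with entries

$$
\frac{(a_0c-ac_0)(y)+t\,(a_1c-ac_1)(y)}{c(y)^2},
$$

where $a_0,a_1,c_0,c_1$ are arbitrary polynomials of degree at most $K-1$.

Since $a$ and $c$ are coprime, the kernel of $(a_0,c_0)\mapsto a_0c-ac_0$ is spanned by $(a,c)$. Its image therefore consists of all polynomials of degree at most $2K-2$. So the numerators above are exactly the functions

$$
\sum_{v=0}^{2K-2}(\gamma_v+\gamma'_vt)\,2^{vt}.
$$

A nontrivial sum $\sum_vQ_v(t)e^{\omega_vt}$, with real polynomials $Q_v$ and distinct real $\omega_v$, has at most $\sum_v(\deg Q_v+1)-1$ real zeros [15]. Here that bound is $4K-3$. Hence evaluation at the $4K-2$ points $0,\dots,n$ is injective on the $4K-2$ coefficients, and so it is bijective.

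The differential of $\Phi$ is thus surjective, and the image of $\Phi$ contains an open set. Choose two points of the image that differ only in the entry $t=n$. Substituting $t=\sum_i\tau_i$ gives the required $K$-ratios. $\square$

**Proof of Theorem 3.1.** *Parts (i) and (ii).* Take two models that differ in some regime. Let $\sigma^\star$ be such a regime of least weight, with active set $A$. It suffices to show that $\sigma^\star$ belongs to the stated design. This is clear if $A=\emptyset$, so assume otherwise.

Mark the second model with a tilde, and put $\varphi_\sigma=N(\cdot;\sigma)/\tilde N(\cdot;\sigma)$. The models agree at $\sigma$ exactly when $\varphi_\sigma$ is almost everywhere constant.

Replace each coordinate measure by an equivalent probability measure, and draw $Y,Y'$ independently from their product. Let

$$
Y^j=(Y'_1,\dots,Y'_j,Y_{j+1},\dots,Y_m),\qquad 0\le j\le m.
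$$

Each $Y^j$ has the product law. So, almost surely, $\varphi_\sigma(Y^0)=\dots=\varphi_\sigma(Y^m)$ for every proper sub-regime $\sigma$ of $\sigma^\star$. With positive probability, $\varphi_{\sigma^\star}(Y^0)\ne\varphi_{\sigma^\star}(Y^m)$.

There are therefore points $x,x'$, differing in one coordinate, for which the odds $\rho$ and $\tilde\rho$ of (3) agree on $\{0,1\}^A\setminus\{\mathbf 1\}$ and differ at $\mathbf 1$. We use this pair in three ways.

- If scopes have size at most $r$, cross-multiplication gives a sum of at most $2K^2$ members of $\mathcal M_r$ that is nonzero only at $\mathbf 1$. Lemma A.2 gives $|A|<b_r(2K^2)$.
- Let $I\subseteq A$ be nonempty and independent in the $\sigma$-graph, and fix $\tau_i=1$ for $i\notin I$. Each scope meets $I$ at most once, so $\rho$ and $\tilde\rho$ restrict to $K$-ratios on $\{0,1\}^I$. Hence $|I|\le w(K)$. In a decomposable structure, it follows that $w(K)$ scopes cover $A$.
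- If $K=1$, then $\log\rho-\log\tilde\rho$ lies in $V_A$ and is a nonzero multiple of $\prod_{i\in A}\tau_i$. Hence $A\in\Delta_A$, and $\sigma^\star$ has order one.

*Part (iii).* Let a hierarchical design omit a regime $\sigma^\star$ of order $n\le w(K)$. If $n=0$, the design is empty and identifies nothing.

Otherwise, partition $A(\sigma^\star)$ into sets $C_1,\dots,C_n$ with $C_i\subseteq F_{k_i}$ and distinct $k_i$. Let $\tau_i(\sigma)$ indicate that $\sigma$ agrees with $\sigma^\star$ on $C_i$. Then $\tau(\sigma)=\mathbf 1$ exactly when $\sigma^\star$ is a sub-regime of $\sigma$. This holds for no member of the design.

Fix a state $x^1$, and let $y(x)$ indicate that $x=x^1$. Any $K$-ratio $N_1/N_0$, with $N_y=\sum_u\prod_ia_{y,u,i}(\tau_i)$, is realized by the factors

$$
f_{k_i}(x,u;\sigma_{F_{k_i}})=a_{y(x),u,i}(\tau_i(\sigma)),
$$

with all other factors equal to $1$. The resulting distribution at $\sigma$ determines, and is determined by, the value of $N_1/N_0$ at $\tau(\sigma)$. Two $K$-ratios that differ only at $\mathbf 1$ thus give two models that agree on the design and differ at $\sigma^\star$. $\square$

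**Proof of Proposition 3.2.** Take $X\in\{0,1\}$ and $U_1,\dots,U_d\in\{-1,1\}$, with factors $f_k(x,u_k,u_{k+1};\sigma_k)$ and indices modulo $d$. Given any regime $\sigma^\star$, let $\tau_k$ indicate that $\sigma_k=\sigma_k^\star$, and set

$$
f_k=1+\tfrac12\,x\,u_ku_{k+1}\tau_k.
$$

Expand the product and sum over $u$. Only the empty set of edges and the whole cycle contribute, so

$$
N(x;\sigma)=2^d+x\prod_k\tau_k.
$$

Thus $X$ is uniform in every regime except $\sigma^\star$. Comparison with the model whose factors all equal $1$ shows that $\sigma^\star$ cannot be omitted. $\square$

## Appendix B: Proofs for Almost Every Model

**Background.** We use two standard facts. For a dominant rational map $\mathbb C^D\dashrightarrow\mathbb C^D$, the degree of the induced extension of function fields equals the number of points in a general fiber [16, Prop. 7.16]. A system of $D$ polynomial equations on $\mathbb C^D$ has at most as many isolated solutions as the product of the degrees (Bézout's inequality [17]).

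**Lemma B.1.** *If $\Gamma$ generates $\sigma^\star$, then it identifies $\sigma^\star$ at almost every model.*

*Proof.* Let $p_\Gamma(\theta)$ list the training probabilities. For each $x$ there are real polynomials $a_x,c_x$ with $c_x(p_\Gamma)\not\equiv0$ and

$$
c_x(p_\Gamma)\,p(x;\sigma^\star)=a_x(p_\Gamma).
$$

All normalizing constants are positive, so this identity holds at every positive parameter vector. Outside a null set of $\theta$, all the numbers $c_x(p_\Gamma(\theta))$ are nonzero. For such $\theta$, any model with the same training probabilities has the same target probabilities. $\square$

**Lemma B.2 (Chains of fields).** *Let $\rho_1,\dots,\rho_M\in\mathbb R(\theta_1,\dots,\theta_D)$ be quotients of polynomials of degree at most $q$, where $q\ge1$. If $\rho_i\notin\mathbb R(\rho_1,\dots,\rho_{i-1})$ for every $i$, then $M\le D\log_2(2q)$.*

*Proof.* Put $E_i=\mathbb R(\rho_1,\dots,\rho_i)$. Let $J$ be the set of $i$ for which $\rho_i$ is transcendental over $E_{i-1}$, and let $s=|J|\le D$. Choose a tuple $\xi$ of $D-s$ coordinates of $\theta$ that is a transcendence basis of $\mathbb R(\theta)$ over $E_M$. Put $E_i'=E_i(\rho_J,\xi)$.

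The elements $\rho_j$ with $j\in J$ and $j>i$, together with $\xi$, are algebraically independent over $E_i$. For $i\notin J$, adjoining them preserves the degree of the finite extension $E_i/E_{i-1}$, so

$$
[E'_i:E'_{i-1}]=[E_i:E_{i-1}]\ge2.
$$

Consequently,

$$
2^{M-s}\le[E'_M:E'_0]\le[\mathbb R(\theta):\mathbb R(\rho_J,\xi)].
$$

The last degree is unchanged when $\mathbb R$ is replaced by $\mathbb C$. It is therefore the size of a general fiber of $\theta\mapsto(\rho_J,\xi)$. A general fiber is finite and avoids the zeros of the denominators. After denominators are cleared, its points are isolated solutions of $s$ equations of degree at most $q$ and $D-s$ linear equations. There are at most $q^s$ such points. Hence $M\le s+s\log_2q\le D\log_2(2q)$. $\square$

**Proof of Theorem 3.3.** We start with two observations.

*Chain bound.* A sequence of regimes, none generated by its predecessors, has length at most $L$. To see this, choose from each regime one probability outside the field of its predecessors. Each $p(x;\sigma)=N(x;\sigma)/\sum_{x'}N(x';\sigma)$ is a quotient of polynomials of degree $l$, so Lemma B.2 applies.

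*Symmetry.* Let $\pi$ permute the levels of each intervention. Relabeling the table entries accordingly is an automorphism of $\mathbb R(\theta)$ that sends $p(x;\sigma)$ to $p(x;\pi\sigma)$. So $\Gamma$ generates $\sigma$ exactly when $\pi\Gamma$ generates $\pi\sigma$.

*Part (i).* Order $\Sigma$ lexicographically by $\prec$. Let $\Gamma_0$ consist of the regimes that are not generated by their predecessors. By induction along this order, $\Gamma_0$ generates every regime. By the chain bound, $|\Gamma_0|\le L$.

To show that $\Gamma_0$ is hierarchical, let $\sigma\notin\Gamma_0$ have $\sigma_i=0$. Let $\sigma'$ be obtained by changing this entry to $a\neq0$. It suffices to prove that $\sigma'\notin\Gamma_0$.

Let $\pi$ exchange the levels $0$ and $a$ of intervention $i$. By symmetry, $\sigma'=\pi\sigma$ is generated by the regimes $\pi\nu$ with $\nu\prec\sigma$. Each of these precedes $\sigma'$:

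- If $\nu_i=0$, then $\pi$ changes an entry shared by $\nu$ and $\sigma$, so it preserves their order.
- If $\nu_i\ne0$, then $\pi$ increases no entry of $\nu$, so $\pi\nu\preceq\nu\prec\sigma\prec\sigma'$.

Thus $\sigma'\notin\Gamma_0$. Finally, a member of $\Gamma_0$ of weight $n$ has $2^n$ sub-regimes, all in $\Gamma_0$. So $n\le\log_2L$.

*Part (ii).* Suppose that $\sigma^\star$ is not generated by its proper sub-regimes. Let $I\subseteq A(\sigma^\star)$ have size $n$. We show that (2) fails.

The probabilities at $\sigma^\star$ are rational functions of the odds between states that differ in one coordinate. So, for some such pair $x,x'$, the odds $\rho(\sigma^\star)$ lie outside the field of the proper sub-regimes.

Hold the interventions outside $I$ at their values in $\sigma^\star$. Write $\rho_\tau$, for $\tau\in\{0,1\}^I$, for the odds at the resulting sub-regimes. Then $\rho_{\mathbf 1}$ is not in the field generated by the other $\rho_\tau$. The exchanges $0\leftrightarrow\sigma_i^\star$ with $i\in I$ act transitively on this cube. By symmetry,

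$$
\rho_\tau\notin\mathbb R(\rho_{\tau'}:\tau'\ne\tau)\qquad\text{for every }\tau\in\{0,1\}^I. \tag{4}
$$

We next discard redundant parameters. Formula (3) involves at most $2K$ functions $g_{y,u}$. Each $\log g_{y,u}$ lies in $V_I$ and depends linearly on $\log\theta$. The combined linear map therefore has rank $D\le2K|\Delta_I|$. We have $D\ge1$ because $\rho_{\mathbf 1}$ is not constant in $\theta$.

Keep $D$ table entries whose columns span the image of this map, and set all other entries to $1$. The set of vectors $(\rho_\tau)_\tau$ attained at positive parameters does not change. A rational function that vanishes on a positive orthant is zero. So the restricted $\rho_\tau$ satisfy exactly the same polynomial relations as the original ones, and they also satisfy (4).

Each restricted $g_{y,u}(\tau)$ is a product of distinct retained entries, so it has degree at most $D$. Lemma B.2 gives

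$$
2^n\le D\log_2(2D).
$$

If $D\le2^n$, the right side is at most $D(n+1)$. So in all cases $2^n\le D(n+1)\le2(n+1)K|\Delta_I|$, and (2) fails.

*Part (iii).* Put $t=\lceil2L\rceil$ and draw $t+1$ independent uniform regimes. By the chain bound, at most $L$ of the draws are not generated by the other $t$. By exchangeability, the first $t$ fail to generate the last with probability at most $L/(t+1)<1/2$.

Level permutations act transitively on $\Sigma$ and preserve the uniform law. So the failure probability is the same for every fixed target.

Now draw $\lceil\log_2(L/\eta)\rceil$ independent batches of $t$ regimes. A fixed member of $\Gamma_0$ is generated by none of the batches with probability at most $\eta/L$. With probability at least $1-\eta$, their union therefore generates all of $\Gamma_0$, and hence every regime. $\square$

## Appendix C: Proofs of the Lower Bounds

Consider a saturated structure. Fix a state $x^1$ and a regime with active set $A$ of size $n$. Put $\delta=|\Delta_A|/2^n$. Let $\Psi$ map the table entries at $x^1$ to the vector $(N(x^1;\tau))_{\tau\in\{0,1\}^A}$.

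**Lemma C.1.** *Almost everywhere, the Jacobian of $\Psi$ has rank at least $2^n(1-e^{-K\delta})$.*

*Proof.* We have $\Psi=\sum_{u=1}^Kg_u$. The linear map from the logarithms of the entries to $(\log g_u)_u$ is onto $V_A^K$. So the image of the differential of $\Psi$ is $\sum_ug_uV_A$, with pointwise multiplication.

Choose centers $c_1,\dots,c_K\in\{0,1\}^A$ and set

$$
g_u(\tau)=\varepsilon^{|\tau\oplus c_u|},
$$

where $|\tau\oplus c_u|$ is the Hamming distance. This choice is attainable because $V_A$ contains all affine functions.

For $C\in\Delta_A$, the function

$$
\tau\mapsto\varepsilon^{-|C|}\,g_u(\tau)\prod_{i\in C}(\tau_i\oplus c_{u,i})
$$

belongs to $g_uV_A$. As $\varepsilon\to0$, it tends to the indicator of the single point $c_u\oplus1_C$. So, for small $\varepsilon>0$, the rank is at least the number of distinct points $c_u\oplus1_C$.

For independent uniform centers, the expected number of these points is

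$$
2^n\big(1-(1-\delta)^K\big)\ge2^n(1-e^{-K\delta}).
$$

Some choice of centers attains at least this number. The Jacobian has polynomial entries, so its rank is maximal outside a null set. $\square$

**Proof of Theorem 3.4.** *Part (i).* Here $K\delta\ge n$, so Lemma C.1 gives rank at least $2^n-(2/e)^n>2^n-1$. Thus $\Psi$ is a submersion at almost every model. At such a model, we can perturb the entries at $x^1$ so that $N(x^1;\tau)$ changes at $\tau=\mathbf 1$ and nowhere else on the cube.

Every factor contains all of $X$, so $N(x;\cdot)$ is unchanged for $x\neq x^1$. The distributions at the proper sub-regimes are therefore unchanged, while the distribution at $\sigma^\star$ changes.

*Part (ii).* Take $A=[d]$. Each distribution is equivalent to one number, the odds $N(x^1;\sigma)/N(x^0;\sigma)$. The Jacobian of all $2^d$ odds contains that of $\Psi$, with rescaled rows, as a submatrix. For $z\ge0$ we have $1-e^{-z}\ge(1-1/e)\min\{z,1\}$. So its rank is almost everywhere at least

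$$
(1-1/e)\min\{K|\Delta_{[d]}|,\,2^d\}.
$$

Let the design have $t$ regimes, with $t$ below this bound. At almost every model, the Jacobian of the training odds has locally constant rank, at most $t$. By the constant rank theorem, the nearby models with the same training odds form a manifold of codimension at most $t$. Its tangent space cannot lie in the kernel of the full Jacobian, which has codimension greater than $t$. The odds of some regime therefore vary along this manifold, and that regime is not identified. $\square$
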